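\documentclass[letterpaper,10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\renewcommand{\thesection}{\Roman{section}}
\newcommand{\Ric}{\mathcal{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1:}\ }
\newcommand{\done}{\hfill$\square$\par\medskip}

\title{\bf Sharp Limits on the Control of Discrete-Time Systems with First-Order Colored Multiplicative Input Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear systems with a deterministic state matrix and an input matrix containing two adjacent terms of an i.i.d.\ noise $\omega_k$ of zero mean and unit variance. For the delay-free gain $\omega_k+\theta\omega_{k-1}$ with symmetric noise, binary noise is shown to give the least optimal quadratic cost, in every dimension and for every horizon. This gain therefore never stabilizes more plants than an erasure channel with loss probability $1/(1+\theta^2)$. For single-input plants with no pole on the unit circle, the exact stabilizability limit is found in closed form. In contrast with white noise, neither the Mahler measure of the plant nor the full moment sequence of the noise is enough to express it. In fact, any two symmetric laws are told apart by a second-order plant. It also follows that the delay-free optimal cost stated by Li, Xu and Zhang can be too large by a factor exponential in the horizon. For the same single-input plants with any input delay $d\ge1$, the exact limit is found without assuming symmetry or a zero-mean gain, and it involves the noise only through its variance.
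\end{abstract}

\section{INTRODUCTION}

Linear quadratic (LQ) control goes back to Kalman \cite{Kalman}, and its extension to multiplicative noise to Wonham \cite{Wonham}. Noise in the input gain limits what any controller can achieve \cite{Athans}, and for white noise the limit is well understood. For example, Elia \cite{Elia} showed that a stabilizable single-input plant can be stabilized in mean square through a white gain of mean $\mu\ne0$ and variance $\sigma^2$ exactly when $M^2<1+\mu^2/\sigma^2$. Here $M$ is the Mahler measure, the product of the moduli of the unstable poles. For an erasure channel with loss probability $p$, the condition reads $pM^2<1$; see also \cite{Schenato}. Ranade and Sahai \cite{Ranade} interpreted such thresholds as a control capacity, for scalar plants and memoryless gains with side information. Input delay was treated in \cite{Zhang15}.

These works assume that the gains at different times are independent. Li, Xu and Zhang \cite{LXZ} proposed a colored model. When the state matrix is free of noise, as it is throughout this paper, their model is
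\[
x_{k+1}=Ax_k+(B_0+B_1\omega_k+B_2\omega_{k-1})u_{k-d}. \tag{1}
\]
They stated finite-horizon solutions for $d=0$ and $d=1$, in which the variance is the only statistic of the noise used by the controller, and they asked about longer delays. The finite-horizon problem with delay was pursued in \cite{LXZ20}.

Some general tools apply to (1). Dynamic programming is available for random coefficients \cite{Pennanen}, and a finitely supported noise makes the delay-free system a Markov jump system \cite{Costa}. These tools do not by themselves give thresholds or compare noise laws. The quasi-colored model of \cite{LLS} requires the gains applied to different inputs $u_k$ to be uncorrelated, which fails in (1).

We ask how small the cost can be, how unstable a plant can be stabilized, and how much must be known about the noise. The first three answers concern $d=0$, $B_0=0$ and symmetric noise.

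Firstly, for the gain $\omega_k+\theta\omega_{k-1}$ and any number of inputs, the recursion of \cite{LXZ} evaluated at $\omega_{k-1}^2=1$ is a lower bound on the optimal cost, attained by binary noise (Theorem 1). Together with an upper bound, this places the channel between two erasure channels. Neither loss probability can be improved, and neither symmetry nor $B_0=0$ can be dropped.

Secondly, for single-input plants with no pole on the unit circle, we find the exact stabilizability condition and the least stabilizing energy (Theorem 2). For the gain above, the plant enters through $M$ and one further spectral invariant. This yields an example in which the cost stated in \cite[Theorem 1]{LXZ} grows exponentially while the true optimal cost stays bounded.

Thirdly, no summary of the noise law can replace the law in this condition. The stabilizable second-order plants determine the law, and two laws with all moments equal can give opposite answers (Theorem 3).

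Finally, for the same single-input plants and every $d\ge1$, we give the exact condition for general $B_0,B_1,B_2$ and without symmetry (Theorem 4). Here the variance does suffice.

Section II treats the delay-free case, Section III treats input delay, and Section IV concludes.

\emph{Notations:} A prime denotes transposition, $|\cdot|$ is the Euclidean norm, and $X\le Y$ is the semidefinite order. The variables $\omega,\omega_0,\omega_1,\dots$ are i.i.d.\ with mean zero and variance one; any other variance can be absorbed in $B_1,B_2$. The noise is \emph{binary} if $\omega^2=1$ almost surely. As in \cite{LXZ}, $\mathcal F_k$ is generated by $\omega_0,\dots,\omega_k$, $\mathcal F_{-1}$ is trivial, and $u_k$ is $\mathcal F_{k-1}$-measurable. We put $\omega_{-1}=0$, and $u_k=0$ for $k<0$. A random sequence $f_k$ is \emph{square summable} if $\sum_kE|f_k|^2<\infty$. A system is \emph{stabilizable} if, for every $x_0\in\mathbb R^n$, some control makes $x_k$ and $u_k$ square summable. All lower bounds thus cover nonlinear controllers with unlimited memory.

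\section{Delay-free Case}

In this section $\omega$ and $-\omega$ have the same law, except in Remark 3. We begin with the system
\[
x_{k+1}=Ax_k+(\omega_k+\theta\omega_{k-1})Bu_k, \tag{2}
\]
where $\theta\ne0$ and $B$ has full column rank. The cost is
\[
J_N=E\Big\{\sum_{k=0}^N(x_k'Qx_k+u_k'Ru_k)+x_{N+1}'P_{N+1}x_{N+1}\Big\}, \tag{3}
\]
with $Q>0$, $P_{N+1}>0$ and $R\ge0$.

\head{Problem 1} Find the minimum $J_N^*$ of (3) along (2), and its least value over all symmetric noise laws.

\medskip
The law will enter through the functions
\[
h_c(w)=\frac{c}{c+w^2},\qquad \varphi(c)=Eh_c(\omega),\qquad \psi(c)=\frac{c(1-\varphi(c))}{\varphi(c)},\qquad c>0.
\]
Let $h_0$ be the indicator of $\{0\}$, and put $\varphi(0)=P(\omega=0)$. By dominated convergence, $\varphi$ is continuous and strictly increasing on $[0,\infty)$, with limit $1$. Since $w^2h_c(w)=c(1-h_c(w))$,
\[
E[\omega^2h_c(\omega)]=c(1-\varphi(c))=\psi(c)\varphi(c). \tag{4}
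\]
We also set
\[
p_-=\frac1{1+\theta^2},\qquad p_+=E\frac1{1+\theta^2\omega^2}=\varphi(\theta^{-2}).
\]

\head{Lemma 1} (a) $\psi\le1$. Also $p_-\le p_+$, with equality only for binary noise. (b) The functions $\psi(c)$ and $(1-\varphi(c))^{-1}-c$ are nondecreasing.

\head{Proof} Jensen's inequality in the variable $\omega^2$ gives $\varphi(c)\ge c/(1+c)$ for $c>0$, strictly unless the noise is binary. This proves (a).

For a probability measure $\nu$ on $[0,\infty)$, let $g(c)=\int(c+s)^{-1}d\nu(s)$. The derivative of $1/g$ is $g^{-2}\int(c+s)^{-2}d\nu(s)$, which is at least $1$ by the Cauchy--Schwarz inequality. If $\nu$ is the law of $\omega^2$, then $1/g=\psi+c$. If $\nu$ is that law weighted by $s$, then $g=1-\varphi$. This proves (b). \done

For $X>0$, $Y\ge0$ and $w\in\mathbb R$, define the symmetric matrix $\Ric(X,Y,w)$ by
\[
x'\Ric(X,Y,w)x=\min_u\big\{x'Qx+u'(R+B'YB)u+(Ax+\theta wBu)'X(Ax+\theta wBu)\big\}. \tag{5}
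\]
It is nondecreasing in $(X,Y)$, even in $w$, and lies between $Q$ and $Q+A'XA$. Consider the difference equations
\begin{align*}
X_k&=E\,\Ric(X_{k+1},Y_{k+1},\omega), & Y_k&=E[\omega^2\Ric(X_{k+1},Y_{k+1},\omega)], \tag{6}\\
X_k^-&=\Ric(X_{k+1}^-,X_{k+1}^-,1), & X_k^+&=E\,\Ric(X_{k+1}^+,X_{k+1}^+,\omega), \tag{7}
\end{align*}
where all four matrices equal $P_{N+1}$ at $k=N+1$.

\head{Remark 1} For (2), the recursion in \cite[Theorem 1]{LXZ} is $P_k=\Ric(P_{k+1},P_{k+1},\omega_{k-1})$. In general this makes $P_{k+1}$ depend on $\omega_k$, whereas the proof there takes $P_{k+1}$ out of an expectation conditioned on $\mathcal F_{k-1}$. The second matrix $Y_k$ in (6) accounts for this dependence. Our comments refer to the arXiv text \cite{LXZ} only.

\head{Theorem 1} The optimal cost is $J_N^*=x_0'(Q+A'X_1A)x_0$, and it is attained by
\[
u_k=-\theta\omega_{k-1}\big(R+B'Y_{k+1}B+\theta^2\omega_{k-1}^2B'X_{k+1}B\big)^{-1}B'X_{k+1}Ax_k. \tag{8}
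\]
For every symmetric law and every $k$,
\[
X_k^-\le X_k\le X_k^+. \tag{9}
\]
The lower bound does not depend on the law, and binary noise attains it.

\head{Proof} Let $\Pi_k(w)=\Ric(X_{k+1},Y_{k+1},w)$ and $\Pi_{N+1}=P_{N+1}$. These functions are bounded and even, so $E[\omega\Pi_{k+1}(\omega)]=0$. With $z=Ax_k+\theta\omega_{k-1}Bu_k$, it follows that
\[
E[x_{k+1}'\Pi_{k+1}(\omega_k)x_{k+1}\,|\,\mathcal F_{k-1}]=z'X_{k+1}z+u_k'B'Y_{k+1}Bu_k .
\]
By (5) and backward induction, the optimal cost from time $k$ is $x_k'\Pi_k(\omega_{k-1})x_k$, and (8) is the minimizer. Since $\omega_{-1}=0$, this gives $J_N^*$.

To prove (9), we first diagonalize (5). Choose an invertible $T$ such that
\[
\theta^2T'B'XBT=I,\qquad T'(R+B'YB)T=\diag(c_i),
\]
and let $l_i$ be the rows of $\theta T'B'XA$. Minimizing over each coordinate of $T^{-1}u$ gives
\[
\Ric(X,Y,w)=S+\sum_ih_{c_i}(w)\,l_i'l_i,\qquad S=Q+A'XA-A'XB(B'XB)^{-1}B'XA\ge Q. \tag{10}
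\]

Let $c_0$ be the least $c\ge0$ with $\varphi(c)\ge p_-$, and put $\beta=\theta^2c_0$. If $c_0>0$, then $\varphi(c_0)=p_-$ and hence $\psi(c_0)=\beta$. If $c_0=0$, then $\beta=0$. In both cases Lemma 1 gives
\[
\beta\le\psi(c)\le1\qquad\text{for all positive }c\ge c_0. \tag{11}
\]
We claim that
\[
\beta X_k\le Y_k\le X_k. \tag{12}
\]
This holds at $N+1$. Suppose that it holds at $k+1$, and apply (10) to $(X_{k+1},Y_{k+1})$. Each $c_i$ is positive because $Y_{k+1}>0$, and $c_i\ge\beta/\theta^2=c_0$. By (4),
\[
X_k=S+\sum_i\varphi(c_i)l_i'l_i,\qquad Y_k=S+\sum_i\psi(c_i)\varphi(c_i)l_i'l_i .
\]
So (11) proves the claim.

Now write $X=X_{k+1}$. By (12) and monotonicity,
\[
E\,\Ric(X,\beta X,\omega)\le X_k\le E\,\Ric(X,X,\omega). \tag{13}
\]
Choose $T$ with $\theta^2T'B'XBT=I$ and $T'RT=\diag(r_i)$. Then (10) holds for $Y=\beta X$ with $c_i=r_i+c_0$, and for $Y=X$ with $c_i=r_i+\theta^{-2}$, with the same $S$ and $l_i$. By Lemma 1(b),
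\[
\frac1{1-\varphi(r_i+c_0)}\ge r_i+\frac1{1-\varphi(c_0)}\ge r_i+1+\theta^{-2}.
\]
Equivalently, $\varphi(r_i+c_0)\ge h_{r_i+\theta^{-2}}(1)$. Hence the left side of (13) is at least $\Ric(X,X,1)$. Backward induction and monotonicity now give (9). For binary noise the two recursions in (7) coincide, so equality holds. \done

By the \emph{erasure system with loss $p$} we mean $x_{k+1}=Ax_k+\xi_kBu_k$. Here the $\xi_k\in\{0,1\}$ are i.i.d.\ with $P(\xi_k=0)=p<1$, and $u_k$ depends on $\xi_0,\dots,\xi_{k-1}$.

\head{Corollary 1} If (2) is stabilizable, so is the erasure system with loss $p_-$. If the erasure system with loss $p_+$ is stabilizable, so is (2).

\head{Proof} Take $Q=P_{N+1}=I$ and $R=0$. If (2) is stabilizable, then $J_N^*$ is bounded in $N$ for each $x_0$. Hence $X_0\le I+A'X_1A$ is bounded.

Conversely, let $X_0$ be bounded in $N$. The pair $(X_0,Y_0)$ is nondecreasing in $N$, so by (12) it converges to a fixed point $(X,Y)$ of (6). Under the corresponding feedback (8), the quantity $E[x_k'\Ric(X,Y,\omega_{k-1})x_k]$ decreases by $E|x_k|^2$ at step $k$. Thus $x_k$ is square summable. So is $u_k$, because $E|Bu_k|^2\le E|x_{k+1}|^2$.

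By the same standard argument, the erasure system is stabilizable exactly when its Riccati iteration
\[
X\mapsto I+A'XA-(1-p)A'XB(B'XB)^{-1}B'XA,
\]
started at $I$, is bounded. For $p=p_\pm$ this is the recursion for $X^\pm_k$, so (9) completes the proof. \done

We next locate the exact limit for a scalar input, allowing the two noise directions to differ:
\[
x_{k+1}=Ax_k+(B_1\omega_k+B_2\omega_{k-1})u_k,\qquad B_1,B_2\in\mathbb R^n. \tag{14}
\]

\head{Problem 2} Decide whether (14) is stabilizable, and find the least energy $\sum_kEu_k^2$ of a stabilizing control.

\medskip
Call a single-input pair $(A,B)$ \emph{admissible} if it is controllable and all eigenvalues of $A$ have modulus greater than one. If $A$ has no eigenvalue on the unit circle, it suffices to treat admissible $(A,B_2)$. Indeed, split $A$ into stable and unstable blocks. Since $Ex_{k+1}=AEx_k+B_2E[\omega_{k-1}u_k]$, the unstable block must be controllable from $B_2$. Once that block is stabilized, its equation shows that $\omega_{k-1}u_k$ is square summable. The state of the stable block is then square summable too.

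For an admissible pair $(A,B)$, put $M=|\det A|$, $\rho=M^{-2}$ and
\[
W=\sum_{j\ge1}A^{-j}BB'(A')^{-j},\qquad \langle x,y\rangle=\frac{x'W^{-1}y}{M^2-1},\qquad Lx=\langle B,Ax\rangle,\qquad \gamma=\frac{\tr(A-A^{-1})}{M-M^{-1}}. \tag{15}
\]
Let $\|\cdot\|$ be the norm of this inner product. The matrix $W^{-1}$ is the usual minimum-energy Riccati solution, and part (a) below is classical.

\head{Lemma 2} (a) $\|B\|=1$ and $\|Ax\|^2=\|x\|^2+(1-\rho)(Lx)^2$.

(b) $LB=M\gamma$. Moreover $|\gamma|\le1$, with equality exactly when $n=1$.

(c) If $Lx_k$ and $x_{k+1}-Ax_k$ are square summable, so is $x_k$.

\head{Proof} Let $H=W^{-1}$. Taking determinants and inverses in $AWA'=W+BB'$ gives
\[
M^2=1+B'HB,\qquad (A')^{-1}HA^{-1}=H-\rho HBB'H .
\]
These identities are (a). They also give $A'HB=M^2HA^{-1}B$, whence
\[
B'A'HB=M^2\tr\big(HA^{-1}(AWA'-W)\big)=M^2\tr(A-A^{-1}).
\]
So $LB=M\gamma$. By (a), $\|AB\|^2-\langle B,AB\rangle^2=1-\gamma^2$. The left side is nonnegative, and it vanishes exactly when $AB$ is parallel to $B$. By controllability this means $n=1$, which proves (b).

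By (a), a complex eigenvector of $A$ annihilated by $L$ would have an eigenvalue of modulus one. Hence $(A,L)$ is observable. Thus $x_k$ is a fixed linear function of $Lx_j$ and $x_{j+1}-Ax_j$ for $k\le j<k+n$, which proves (c). \done

\head{Theorem 2} Let $(A,B_2)$ be admissible. Use (15) with $B=B_2$, and put
\[
t=LB_1,\qquad \kappa=(1-\rho)t^2,\qquad \Delta=\|AB_1\|^2-t^2\ge0 .
\]
Under symmetric noise, (14) is stabilizable if and only if
\[
\kappa<1\qquad\text{and}\qquad M^2\varphi\Big(\frac{\Delta}{1-\kappa}\Big)<1. \tag{16}
\]
When (16) holds, let $c>0$ solve $\varphi(c)=\rho$. The feedback
\[
u_k=-\frac{\omega_{k-1}}{c+\omega_{k-1}^2}\,Lx_k \tag{17}
\]
is stabilizing, and its energy $\|Ax_0\|^2/(c(1-\kappa)-\Delta)$ is the least possible.

\head{Proof} Both directions rest on one identity. Fix any $c>0$ and any control for which all $x_k,u_k$ have finite second moments. For $k\ge1$, let
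\[
z_k=Ax_{k-1}+B_2\omega_{k-2}u_{k-1},\qquad V_k=E\big(\|z_k\|^2+cu_{k-1}^2\big).
\]
Then $x_k=z_k+B_1\omega_{k-1}u_{k-1}$, and $(z_k,u_{k-1})$ is independent of $\omega_{k-1}$. Write $w=\omega_{k-1}$. Lemma 2(a) and completion of the square give, for $k\ge0$,
\[
\|z_{k+1}\|^2+cu_k^2=\|x_k\|^2+(h_c(w)-\rho)(Lx_k)^2+(c+w^2)\Big(u_k+\frac{wLx_k}{c+w^2}\Big)^2 .
\]
Let $e_k\ge0$ be the expectation of the last term. Since $\omega_{-1}=0$, we have $V_1=\|Ax_0\|^2+e_0$.

For $k\ge1$, substitute $Lx_k=Lz_k+twu_{k-1}$. The terms odd in $w$ have mean zero, so (4) gives
\begin{align*}
E\|x_k\|^2&=E\|z_k\|^2+\|B_1\|^2Eu_{k-1}^2,\\
E[(h_c(w)-\rho)(Lx_k)^2]&=(\varphi(c)-\rho)E(Lz_k)^2+\big(c(1-\varphi(c))-\rho\big)t^2Eu_{k-1}^2 .
\end{align*}
By Lemma 2(a), $\|B_1\|^2-\rho t^2=\Delta$. Therefore
\[
V_{k+1}-V_k=(\varphi(c)-\rho)E(Lz_k)^2-\eta(c)Eu_{k-1}^2+e_k,\qquad \eta(c)=c-c(1-\varphi(c))t^2-\Delta. \tag{18}
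\]

\emph{``Necessity'':} Take $x_0\ne0$ and a stabilizing control of energy $U$. Then $z_k$ is square summable and $V_k\to0$. Summing (18) gives, for every $c>0$,
\[
\eta(c)U=\|Ax_0\|^2+(\varphi(c)-\rho)\sum_{k\ge1}E(Lz_k)^2+\sum_{k\ge0}e_k. \tag{19}
\]
Suppose that $\varphi(0)\ge\rho$. Since $\eta(c)\le c$, we get $cU\ge\|Ax_0\|^2$ for all $c>0$, which is impossible. Hence $\varphi(c)=\rho$ has a root $c>0$. At this root $\eta(c)=c(1-\kappa)-\Delta$, and (19) forces $\eta(c)>0$. Thus $\kappa<1$ and $\Delta/(1-\kappa)<c$, which is (16). Moreover $U\ge\|Ax_0\|^2/\eta(c)$.

\emph{``Sufficiency'':} Under (16), the root $c$ exists and $\eta(c)>0$. Apply (17). Second moments stay finite, because $w/(c+w^2)$ and $w^2/(c+w^2)$ are bounded. All $e_k$ vanish, so (18) becomes
\[
V_{k+1}=V_k-\eta(c)Eu_{k-1}^2 .
\]
Hence $u_k$ is square summable. By symmetry again, for $k\ge1$,
\[
Eu_k^2\ge E\Big[\frac{\omega^2}{(c+\omega^2)^2}\Big]E(Lz_k)^2 .
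\]
So $Lz_k$ is square summable, and then so is $Lx_k$. Since $|\omega_{k-1}u_k|\le|Lx_k|$, the same is true of $x_{k+1}-Ax_k$. By Lemma 2(c), the feedback (17) is stabilizing, and (19) gives its energy. \done

\head{Corollary 2} For admissible $(A,B)$ and symmetric noise, (2) is stabilizable if and only if
\[
\theta^2>(M^2-1)\gamma^2\qquad\text{and}\qquad M^2\varphi(v)<1,\qquad\text{where } v=\frac{1-\gamma^2}{\theta^2-(M^2-1)\gamma^2}. \tag{20}
\]
In particular, the condition is
\begin{itemize}
\item[(a)] $M^2<1+\theta^2$, if the noise is binary;
\item[(b)] $M^2<1+\theta^2$ and $M^2P(\omega=0)<1$, if $n=1$;
\item[(c)] $M^2p_+<1$, if $\gamma=0$, as for $A=\diag(\lambda,-\lambda)$.
\end{itemize}

\head{Proof} Here $B_1=B_2/\theta$, so Lemma 2 gives $t=M\gamma/\theta$ and $\Delta=(1-\gamma^2)/\theta^2$. Then (16) becomes (20). The three cases are $\varphi(v)=v/(1+v)$, $v=0$ and $v=\theta^{-2}$. \done

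\head{Remark 2} For admissible pairs, the erasure system is stabilizable exactly when $pM^2<1$ \cite{Elia,Schenato}. So in Corollary 1, $p_+$ cannot be lowered for any law, by (c). Likewise $p_-$ cannot be raised for any law with $P(\omega=0)\le p_-$, by (b).

For a law with a density we have $p_-<p_+$, and then (b) and (c) show that $M$ does not decide stabilizability. For Gaussian noise, the substitution $s=\theta\omega$ gives $p_+\sim\sqrt{\pi/2}\,/|\theta|$ as $|\theta|\to\infty$. The threshold on $\log M$ for $\diag(\lambda,-\lambda)$ is thus asymptotically half of that for scalar plants. A special role for such pairs of poles is also known in filtering with Markov packet losses \cite{You}.

\head{Example 1} Let $n=1$, $A=a$, $B=Q=P_{N+1}=1$ and $R=0$. Take a symmetric law with a density, and choose $1/p_+<a^2<1+\theta^2$. Gaussian noise with $\theta=1$ and $a^2=1.8$ will do, since then $p_+\approx0.656$. The positivity condition of \cite[Theorem 1]{LXZ} holds, and the recursion there is
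\[
P_k=1+\frac{a^2P_{k+1}}{1+\theta^2\omega_{k-1}^2}.
\]
As $P_{k+1}$ is independent of $\omega_{k-1}$, the stated optimal cost $x_0^2EP_0$ is at least $(a^2p_+)^Nx_0^2$. By Corollary 2(b), however, $J_N^*$ is bounded in $N$.

\medskip
One might hope to repair that result by adding a few more statistics of the noise. The next theorem shows that this cannot yield an exact stabilizability test.

\head{Theorem 3} Fix $\theta\ne0$, and consider (2) under symmetric laws of unit variance.

(i) For any two different laws, some admissible plant with $n=2$ is stabilizable under exactly one of them.

(ii) For every admissible plant with $M^2<1+\theta^2$, there are two laws with the same finite moments of all orders such that the plant is stabilizable under exactly one of them. Both laws can be chosen with smooth positive densities if and only if $n\ge2$.

\head{Proof} (i) Let $1<M^2<1+\theta^2$ and $0\le\gamma<1$. The polynomial $z^2-\gamma(1+M)z+M$ is positive at $\pm1$ and its roots have product $M>1$, so both roots lie outside the unit circle. Its companion pair is admissible and has the invariants $M$ and $\gamma$. The first condition in (20) holds. For fixed $M$, the number $v$ takes every value in $(0,\theta^{-2}]$ as $\gamma$ varies.

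The set of stabilizable second-order plants therefore tells us whether $\varphi(v)<\rho$, for each $v\in(0,\theta^{-2}]$ and each $\rho\in(p_-,1)$. Hence it determines $\max\{\varphi,p_-\}$ on $(0,\theta^{-2}]$. If the value at $\theta^{-2}$ is $p_-$, the noise is binary by Lemma 1(a). Otherwise $\varphi$ is determined on an interval. The function $\varphi(c)/c=E(c+\omega^2)^{-1}$ is a Stieltjes transform, so its values on an interval determine the law of $\omega^2$. By symmetry they determine the law of $\omega$.

(ii) We use an indeterminate moment problem of classical type. For $0<q<1$, let
\[
(q)_j=\prod_{i=1}^j(1-q^i),\qquad m_j=\frac{q^{j(j+1)/2}}{(q)_j}.
\]
Euler's identity \cite[Section 1.3]{Gasper} states that $\sum_{j\ge0}(-1)^jm_jz^j=\prod_{i\ge1}(1-zq^i)$ for all $z$. The product equals $(q)_\infty$ at $z=1$, and it vanishes at $z=q^{-r}$ for $r=1,2,\dots$. With $\delta_s$ the unit mass at $s$, the measures
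\[
\nu_0=\sum_{j\text{ even}}m_j\delta_{q^{-j}},\qquad \nu_1=(q)_\infty\delta_0+\sum_{j\text{ odd}}m_j\delta_{q^{-j}}
\]
therefore have the same finite moments of all orders $r\ge0$.

As $q\to0$, their common mass and their common first moment $\sum_{j\text{ even}}q^{j(j-1)/2}/(q)_j$ both tend to $1$. Normalize both measures to mass one and dilate them to mean one. Take the results as laws of $\omega^2$, and give $\omega$ an independent fair sign. The two laws of $\omega$ have the same moments.

Under the first law, $\omega\ne0$ and $\omega^2\to1$ in probability. Hence $\varphi(v)\to v/(1+v)$, which is below $\rho$ by Corollary 2(a). Under the second law, $\varphi(v)\ge P(\omega=0)\to1>\rho$. For small $q$, condition (20) thus holds under the first law and fails under the second.

If $n\ge2$, then $v>0$, so $h_v$ is bounded and continuous. Replace $\omega$ by $\sqrt{1-\varepsilon^2}\,\omega+\varepsilon Z$, where $Z$ is an independent standard Gaussian. The moments remain equal, the densities are smooth and positive, and both strict inequalities persist for small $\varepsilon$. If $n=1$, the plant is stabilizable under every symmetric law with a density, by Corollary 2(b). \done

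\head{Remark 3} The bound $M^2<1+\theta^2$ needs both a zero-mean gain and symmetry. Consider
\[
x_{k+1}=ax_k+(b_0+\omega_k+\theta\omega_{k-1})u_k
\]
with arbitrary $a$, and let $\omega=w_0$ with probability $1-\varepsilon$. If $b_0\ne0$, take $w_0=0$ and split the remaining mass equally between $\pm\varepsilon^{-1/2}$. If $b_0=0$ and $\theta\ne-1$, take $w_0=-\sqrt{\varepsilon/(1-\varepsilon)}$ and put the remaining mass at $-1/w_0$. Both laws have mean zero and variance one.

For small $\varepsilon$, use $u_0=0$ and $u_k=-ax_k/(b_0+w_0+\theta\omega_{k-1})$ for $k\ge1$. For $k\ge1$ this gives $x_{k+1}=(\omega_k-w_0)u_k$, and so
\[
Eu_{k+1}^2=a^2E\Big[\Big(\frac{\omega-w_0}{b_0+w_0+\theta\omega}\Big)^2\Big]Eu_k^2=a^2\varepsilon\big(\theta^{-2}+o(1)\big)Eu_k^2\qquad(\varepsilon\to0).
\]
In either case every scalar plant is stabilizable under some law of unit variance. No bound in terms of the variance alone can then hold.

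\section{Input Delay Case}

We return to (1) with a scalar input and $d\ge1$. The noise need not be symmetric. Now $Ex_{k+1}=AEx_k+B_0Eu_{k-d}$, so the unstable block must be controllable from $B_0$. In particular, the zero-mean gain of Section II stabilizes no unstable plant once there is a delay. Stable modes can again be discarded. We therefore take $(A,B_0)$ admissible and use (15) with $B=B_0$.

\head{Problem 3} Determine the delays $d\ge1$ for which (1) is stabilizable.

\head{Theorem 4} Let $(A,B_0)$ be admissible and $d\ge1$. System (1) is stabilizable if and only if some $\zeta\in(-1,1)$ satisfies both inequalities
\[
\sqrt{M^2-1}\,\big\|(I-\zeta A^{-1})A^{d-1}(AB_1\pm B_2)\big\|<1\mp\zeta. \tag{21}
\]
For such a $\zeta$, a stabilizing controller is
\[
u_k=\zeta u_{k-1}-(1-\rho)Ls_k,\qquad s_k=(I-\zeta A^{-1})E[x_{k+d}|\mathcal F_{k-1}]+\zeta A^{-1}B_0u_{k-1}. \tag{22}
\]

\head{Proof} Consider any control with finite second moments. As in the white-noise theory \cite{Zhang15}, we use the predictor $y_k=E[x_{k+d}|\mathcal F_{k-1}]$. We have
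\[
x_{k+d}=A^{k+d}x_0+\sum_{i=0}^{k+d-1}A^{k+d-1-i}(B_0+B_1\omega_i+B_2\omega_{i-1})u_{i-d}.
\]
Every control in this sum is $\mathcal F_{k-1}$-measurable. So $y_k$ is obtained by deleting the terms with a factor $\omega_j$, $j\ge k$. Hence $y_0=A^dx_0$ and
\[
y_{k+1}=Ay_k+B_0u_k+\omega_k\big(A^dB_1u_{k-d}+A^{d-1}B_2u_{k-d+1}\big).
\]
Also, $E|x_{k+d}-y_k|^2$ is at most a constant times $\sum_{i=k-d}^{k-1}Eu_i^2$. A control is therefore stabilizing exactly when $y_k$ and $u_k$ are square summable.

For $\zeta\in[-1,1]$, the matrix $I-\zeta A^{-1}$ is invertible. Define $s_k$ as in (22), and put
\[
g_k=u_k-\zeta u_{k-1},\qquad F=(I-\zeta A^{-1})A^dB_1,\qquad G=(I-\zeta A^{-1})A^{d-1}B_2,\qquad f_k=Fu_{k-1}+Gu_k .
\]
Direct substitution gives $s_{k+1}=As_k+B_0g_k+\omega_kf_{k-d+1}$. Here $f_{k-d+1}$ is $\mathcal F_{k-1}$-measurable. By Lemma 2(a),
\[
E\|s_{k+1}\|^2-E\|s_k\|^2=E\|f_{k-d+1}\|^2-\frac{Eg_k^2}{M^2-1}+\frac{E\big(g_k+(1-\rho)Ls_k\big)^2}{1-\rho}. \tag{23}
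\]
Next express $g_k$ and $f_k$ through $(u_k\pm u_{k-1})/2$. The cross terms are multiples of $u_k^2-u_{k-1}^2$, and they telescope. This yields
\[
\sum_{k=0}^NE\Big[\frac{g_k^2}{M^2-1}-\|f_k\|^2\Big]=\eta_+U_+(N)+\eta_-U_-(N)+\tau Eu_N^2, \tag{24}
\]
where $U_\pm(N)=\frac14\sum_{k=0}^NE(u_k\pm u_{k-1})^2$ and
\[
\eta_\pm=\frac{(1\mp\zeta)^2}{M^2-1}-\|F\pm G\|^2,\qquad 2\tau=\frac{1-\zeta^2}{M^2-1}-\langle G+F,G-F\rangle .
\]
Condition (21) says that $\eta_+>0$ and $\eta_->0$.

\emph{``Necessity'':} Take $x_0\ne0$ and a stabilizing control. Sum (23) over all $k$, note that $f_k=0$ for $k<0$, and let $N\to\infty$ in (24). We obtain
\[
\eta_+U_+(\infty)+\eta_-U_-(\infty)\ge\|s_0\|^2>0\qquad\text{for every }\zeta\in[-1,1].
\]
So the relatively open sets $\{\zeta:\eta_+>0\}$ and $\{\zeta:\eta_->0\}$ cover $[-1,1]$. The first omits $1$ and the second omits $-1$, so both are nonempty. By connectedness they share a point, and this point lies in $(-1,1)$.

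\emph{``Sufficiency'':} Under (21), the Cauchy--Schwarz inequality gives $\tau>0$. With the controller (22), the last term of (23) vanishes. Sum (23) up to $N$, and use
\[
\sum_{k=0}^NE\|f_{k-d+1}\|^2\le\sum_{k=0}^NE\|f_k\|^2 .
\]
The left side of (24) is then at most $\|s_0\|^2$. Hence both $U_\pm(N)$ are bounded, and $u_k$ is square summable. So are $f_k$, $g_k$ and $Ls_k=-g_k/(1-\rho)$. By Lemma 2(c), $s_k$ is square summable, and therefore so is $y_k$. \done

\head{Remark 4} For a scalar plant with $A=a>1$ and $B_i=b_i$, the parameter $\zeta$ can be eliminated. As $\zeta$ ranges over $(-1,1)$, the numbers $r_\pm=(1\mp\zeta)/(1-\zeta/a)$ range over all positive solutions of $(a+1)r_++(a-1)r_-=2a$. Thus (21) becomes
\[
\tfrac12\,a^{d-2}\sqrt{a^2-1}\,\big[(a+1)|ab_1+b_2|+(a-1)|ab_1-b_2|\big]<|b_0| .
\]
For $b_2=0$, this is the white-noise condition $a^{2d}(a^2-1)b_1^2<b_0^2$.

Now fix the variance of the gain by $b_1^2+b_2^2=1$. The bracket is a norm in $(b_1,b_2)$. Its unit ball is a parallelogram whose farthest vertices lie on the line $b_2=-ab_1$, so the bracket is least on that line. Some choice of $(b_1,b_2)$ therefore tolerates the delay $d$ exactly when
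\[
a^{2d-2}(a-1)^2(a^2-1)<(a^2+1)b_0^2 .
\]
As $a\downarrow1$ with $b_0\ne0$ fixed, the largest such $d$ is asymptotic to $\frac32|\log(a-1)|/\log a$. For white noise the constant is $\frac12$. In this limit, first-order color can triple the tolerable delay and can do no more.

\section{CONCLUSIONS}

For the delay-free gain $\omega_k+\theta\omega_{k-1}$ with symmetric noise, the variance gives a sharp lower bound on the optimal cost, attained by binary noise. For single-input plants with no pole on the unit circle, the exact stabilizability limit is (20), and from order two onward it depends on the entire noise law. For the same plants with any positive input delay, the exact limit is (21), and the variance suffices. We have not obtained closed-form limits for several inputs, for noise in the state matrix, or for the delay-free system with $B_0\ne0$ or asymmetric noise. Remark 3 shows that, in the last two cases, there is in general no bound in terms of the variance alone.

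\begin{thebibliography}{99}

\bibitem{Kalman} R. E. Kalman, ``Contributions to the theory of optimal control,'' \emph{Bol. Soc. Mat. Mexicana}, vol. 5, pp. 102--119, 1960.

\bibitem{Wonham} W. M. Wonham, ``On a matrix Riccati equation of stochastic control,'' \emph{SIAM J. Control}, vol. 6, pp. 681--697, 1968.

\bibitem{Athans} M. Athans, R. Ku and S. B. Gershwin, ``The uncertainty threshold principle: Some fundamental limitations of optimal decision making under dynamic uncertainty,'' \emph{IEEE Trans. Autom. Control}, vol. 22, pp. 491--495, 1977.

\bibitem{Elia} N. Elia, ``Remote stabilization over fading channels,'' \emph{Systems \& Control Letters}, vol. 54, pp. 237--249, 2005.

\bibitem{Schenato} L. Schenato, B. Sinopoli, M. Franceschetti, K. Poolla and S. S. Sastry, ``Foundations of control and estimation over lossy networks,'' \emph{Proc. IEEE}, vol. 95, pp. 163--187, 2007.

\bibitem{Ranade} G. Ranade and A. Sahai, ``Control capacity,'' arXiv:1701.04187, 2017.

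\bibitem{Zhang15} H. Zhang, L. Li, J. Xu and M. Fu, ``Linear quadratic regulation and stabilization of discrete-time systems with delay and multiplicative noise,'' \emph{IEEE Trans. Autom. Control}, vol. 60, pp. 2599--2613, 2015.

\bibitem{LXZ} H. Li, J. Xu and H. Zhang, ``Optimal control problem for discrete-time systems with colored multiplicative noise,'' arXiv:1907.12252, 2019.

\bibitem{LXZ20} H. Li, J. Xu and H. Zhang, ``Linear quadratic regulation for discrete-time systems with input delay and colored multiplicative noise,'' \emph{Systems \& Control Letters}, vol. 143, 2020.

\bibitem{Pennanen} T. Pennanen and A.-P. Perkki\"o, ``Dynamic programming in convex stochastic optimization,'' arXiv:2203.17107, 2022.

\bibitem{Costa} O. L. V. Costa, M. D. Fragoso and R. P. Marques, \emph{Discrete-Time Markov Jump Linear Systems}. Springer, 2005.

\bibitem{LLS} J. Li, J. Lu and W. Su, ``Optimal output feedback control of a class of linear systems with quasi-colored control-dependent multiplicative noise,'' arXiv:2109.01358, 2021.

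\bibitem{You} K. You, M. Fu and L. Xie, ``Mean square stability for Kalman filtering with Markovian packet losses,'' \emph{Automatica}, vol. 47, pp. 2647--2657, 2011.

\bibitem{Gasper} G. Gasper and M. Rahman, \emph{Basic Hypergeometric Series}, 2nd ed. Cambridge University Press, 2004.

\end{thebibliography}

\end{document}
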